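# Maximizing the total population in a chain of patches when diffusion dominates the mean resource

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how a total amount $m$ of resources should be divided among a chain of $N$ patches so that a logistic population with diffusion rate $\delta$ is largest at equilibrium. Nagahara, Lou and Yanagida treated the limits $\delta\to0$ and $\delta\to\infty$ for fixed $N$. We treat the whole range $\delta\ge C_0m/N$, where $C_0$ is an absolute constant. In this range every global maximizer is supported on an end patch or on an explicit pattern, which is periodic apart from one central block of defects. As $\delta N/m\to\infty$, we find the number of enriched patches asymptotically. When $\delta$ decreases in a long chain, the resources move from the end to the center at $\delta\asymp mN^{1/2}$, begin to split at $\delta\asymp mN^{1/3}$, and then have spacing of order $(\delta N/m)^{3/4}$. Every sufficiently large odd period is exactly optimal on an interval of values of $\delta N/m$, in all chains whose length it divides.

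**Keywords** Total population · Patch model · Fragmentation · Periodic maximizer

**Mathematics Subject Classification** 39A12 · 49K21 · 92D25

## 1 Introduction

A dispersing population can exceed the total carrying capacity of a heterogeneous habitat (Lou 2006), and the excess depends on where the resources lie. We ask which arrangement is best in a chain of patches $\Omega=\{1,\dots,N\}$, $N\ge2$. The equilibrium is the unique positive solution of

$$u_i(m_i-u_i)+\delta(u_{i-1}+u_{i+1}-2u_i)=0\quad(i\in\Omega),\qquad u_0=u_1,\quad u_{N+1}=u_N. \tag{1.1}$$

We maximize $U=\sum_{i\in\Omega}u_i$ subject to

$$m_i\ge0,\qquad \sum_{i\in\Omega}m_i=m>0. \tag{1.2}$$

A patch with $m_i>0$ is called a *source*.

Nagahara et al. (2021) proved that for $\delta$ above an unspecified threshold $\Delta_{N,m}$, the only global maximizers are $(m,0,\dots,0)$ and its reflection. For small $\delta$, among distributions whose positive entries are bounded below, they found that essentially every third patch should be a source. They left open what happens in between. That is the range in which concentration turns into fragmentation, and expansions in $\delta$ at fixed $N$ do not reach it. A model with identical migration between all pairs of patches was studied by Liang and Zhang (2021).

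For the reaction-diffusion model with a pointwise upper bound on the resources, maximizers are bang-bang (Nagahara and Yanagida 2018; Mazari et al. 2022). On an interval they concentrate at an end for large diffusion (Mazari et al. 2020) or small total resources (Heo and Lee 2025). They fragment for small diffusion (Mazari and Ruiz-Balet 2021). For a penalized problem, Nadin (2021) proved that they are periodic up to reflections along a sequence of diffusion rates. Without the upper bound, Bai et al. (2016) showed that the supremum of the ratio of population to resources on an interval is $3$.

Problem (1.1)–(1.2) has no such pointwise constraint, and its fragmentation is caused by the discreteness of the habitat. We exploit this by studying the deficit $3m-U$. This yields the form of all global maximizers for $\delta\ge C_0m/N$, uniformly in $N$.

Three earlier ideas are used. Our basic identity refines, in discrete form, the estimate on monotone intervals of Bai et al. (2016). Cutting a solution at its extrema and repeating the best piece by reflection is taken from Nadin (2021). The phase-plane comparison in Sect. 6.1 is close to that of Heo and Lee (2025).

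## 2 Main results

Put $\mathcal S_{N,0}=\{1\}$. For $1\le j\le N/2$, define a set $\mathcal S_{N,j}$ of $j$ patches as follows.

1. If $N/j$ is an even integer $n$, then $\mathcal S_{N,j}=\{n/2,\,3n/2,\dots,N-n/2\}$.
2. Otherwise let $n$ be the odd integer nearest to $N/j$, and put $q=|N-jn|\le j-1$ and $n'=n+\operatorname{sgn}(N-jn)$. The first element is $(n+1)/2$, and the successive distances are
$$\underbrace{n,\dots,n}_{\lfloor (j-1-q)/2\rfloor},\ \underbrace{n',\dots,n'}_{q},\ \underbrace{n,\dots,n}_{\lceil (j-1-q)/2\rceil}.$$

For example, $\mathcal S_{27,5}=\{3,8,14,20,25\}$.

**Theorem 1** (Global maximizers) *There is an absolute constant $C_0$ such that the following holds for all $N\ge2$, $m>0$ and $\delta\ge C_0m/N$. Up to the reflection $i\mapsto N+1-i$, the set of sources of every global maximizer is $\mathcal S_{N,j}$ for some $j\ge0$. Two global maximizers with the same sources coincide.*

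Thus, when equal spacing is impossible, the irregular distances should be collected in the middle of the habitat rather than spread evenly. The supports found by Nagahara et al. (2021) for small $\delta$ are the sets $\mathcal S_{N,j}$ with $j$ nearest to $N/3$, so one rule governs both ranges.

To describe $j$, set $M=m/\delta$, $K=\pi/\sqrt3$ and

$$\Gamma(0)=\frac KN+\frac{M^2}2,\qquad \Gamma(k)=\frac{4Kk^2}{N}+\frac{M^3}{16k^2}\quad(k\ge1).$$

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants.

**Theorem 2** (Number of sources) *Consider any sequence of parameters with $\delta N/m\to\infty$, and global maximizers with supports $\mathcal S_{N,j}$.*

(i) *If $MN$ is bounded, then eventually the only source is an end patch.*

(ii) *If $MN\to\infty$, then*
$$3m-U\sim3\delta\,\Gamma(j)\sim3\delta\min_{k\ge0}\Gamma(k).$$
*When $j\ge1$, every source receives $(1+o(1))\,m/j$.*

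Comparing the numbers $\Gamma(k)$ gives the following, eventually along any such sequence.

| Parameters | Global maximizer |
|---|---|
| $\limsup M^2N<6K$ | one source, at an end |
| $\liminf M^2N>6K$ and $\limsup M^3N<256K$ | one source, at the center |
| $M^3N/(64K)$ has a limit in $\big(k^2(k-1)^2,\,k^2(k+1)^2\big)$ | support $\mathcal S_{N,k}$ |
| $M^3N\to\infty$ | spacing $N/j\sim(64K)^{1/4}(\delta N/m)^{3/4}$ |

In particular, the smallest admissible threshold satisfies $\Delta_{N,m}\sim m\sqrt{N/(2\sqrt3\pi)}$ as $N\to\infty$. In the range of Theorem 1, a single source strictly between the end and the center is never optimal. A jump of this kind was suggested for $N=4$ in Remark 2 of Nagahara et al. (2021).

**Theorem 3** (Periodic maximizers) *For every sufficiently large odd $n$ there is a nonempty open interval $I_n$ with the following property. If $j\ge1$, $N=jn$ and $\delta N/m\in I_n$, then the unique global maximizer consists of $j$ copies of the block $(0,\dots,0,m/j,0,\dots,0)$ of length $n$, with the source in the middle.*

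**Corollary 1** (Largest ratio) *We always have $U<3m$, and as $N\to\infty$,*
$$\sup_{\delta,\,(m_i)}\frac Um=3-\Big(\frac9{16}+o(1)\Big)\Big(\frac{32K}N\Big)^{2/3}.$$

Section 3 bounds the deficit on monotone parts of a solution. Section 4 states an expansion between two sources, which is proved in the Appendix. Section 5 excludes secondary sources. Section 6 finds the number of sources, and Sect. 7 finds their positions and completes the proofs. Section 8 discusses what remains open.

## 3 Preliminaries

Dividing $u_i$ and $m_i$ by $\delta$, we assume from now on that $\delta=1$ and $\sum m_i=M$. The letters $\gamma$ and $C$ denote positive constants. Asymptotic statements refer to sequences of parameters and are uniform in the position along the chain.

### 3.1 Profiles

Write $\Delta u_i=u_{i-1}+u_{i+1}-2u_i$. A *profile* is a positive sequence with $u_0=u_1$, $u_{N+1}=u_N$ and $\Delta u\le u^2$ on $\Omega$. Profiles are exactly the solutions of (1.1), with $m_i=u_i-\Delta u_i/u_i\ge0$. A profile is *optimal* if it comes from a global maximizer. Put

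$$\varphi(x,y)=\frac{(y-x)^2}{xy},\qquad g(x,y)=\frac{x+y}3-\varphi(x,y).$$

Summation gives

$$\sum_{i=p}^qm_i=\sum_{i=p}^qu_i-\sum_{i=p}^{q-1}\varphi(u_i,u_{i+1})+\Big(1-\frac{u_{p-1}}{u_p}\Big)+\Big(1-\frac{u_{q+1}}{u_q}\Big). \tag{3.1}$$

For a finite sequence, let $U$, $E$ and $D$ be the sums of $(x+y)/2$, $\varphi(x,y)$ and $g(x,y)$ over its edges, that is, over consecutive pairs $(x,y)$. Its length is its number of edges. In a profile, the two boundary edges $(u_0,u_1)$ and $(u_N,u_{N+1})$ have weight $1/2$. The length is then $N$, the quantity $U$ is the total population, and

$$M=U-E,\qquad D=\tfrac23U-E=M-\tfrac13U.$$

Multiplying a profile by a constant greater than $1$ gives a profile with the same $E$. Hence no profile uses less resource than an optimal one while having at least the same population. In particular, *an optimal profile minimizes $D$ among profiles with the same $M$, and also among profiles with the same $U$*.

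### 3.2 Monotone runs

A *run* is a sequence $0<c=x_0\le\dots\le x_r=b$, $r\ge1$, such that, with $x_{-1}:=x_0$,

$$\mu_i:=x_i-\Delta x_i/x_i\ge0\qquad(0\le i<r).$$

We call $x_0$ its bottom and $x_r$ its top. Every profile splits at alternating weak local minima and maxima into runs, read in one direction or the other. The boundary edges count as two further runs. On a run of a profile, $\mu_i$ is the actual resource for $i\ge1$, and $\mu_0$ is at least the actual resource.

Put $P_i=x_ix_{i+1}$, $Y_i=x_{i+1}-x_{i-1}$ and $g_i=g(x_i,x_{i+1})$. Direct computation gives $P_ig_i-P_{i-1}g_{i-1}=Y_i\{x_i^2-(1-x_i/3)\Delta x_i\}$. Therefore

$$P_ig_i=\frac23c^3+\frac13\sum_{l=0}^ix_l^3Y_l+W_i,\qquad W_i:=\sum_{l=0}^i\mu_lx_l\Big(1-\frac{x_l}3\Big)Y_l. \tag{3.2}$$

Since $P_l^2-P_{l-1}^2\le(2+x_l)x_l^3Y_l$, we obtain for $x_i\le3$

$$g_i\ge\frac{\frac23c^3-\frac16c^4}{P_i}+\frac{P_i}{6+3x_i}+\frac{W_i}{P_i}, \tag{3.3}$$

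and also, directly from (3.2),

$$g_i\ge\frac{2c^3}{3P_i},\qquad x_{i+1}-x_i\le V(x_{i+1}),\qquad V(z):=\sqrt{\tfrac23(z^3-c^3)}. \tag{3.4}$$

**Lemma 1** *Every edge $x\le y$ of a run satisfies*
$$g(x,y)\ge\tfrac1{75}\min(y,y^2),\qquad x^{-1/2}-y^{-1/2}\le1. \tag{3.5}$$
*A run with $b<2c$ has $D\ge U/75$. A run with $b\ge2c$ has $Dr\ge\gamma$.*

*Proof* We have $y\le2x+x^2$. For $x\le3$, (3.3) gives $g\ge xy/15\ge y^2/75$. For $x\ge3$ we have $g\ge1+x/3+y(1/3-1/x)\ge y/12$, by considering $x\le4$ and $x\ge4$. The second inequality in (3.5) follows from $g>0$.

Let $b<2c$. If $b\le3$, then (3.4) gives $g_i\ge b/12$. If $b>3$, then $c>1$ and (3.5) applies.

Let $b\ge2c$. If $c\ge1$, then $D\ge1/75$. If $c<1$, then by (3.5) at least $\gamma c^{-1/2}$ edges have $x_i<2c$, and each has $g_i\ge c/24$ by (3.4). □

Thus $M\le U<3M$ for every profile. Define

$$k_1=\sqrt{\tfrac23}\int_1^\infty\frac{dz}{z^2\sqrt{z^3-1}},\qquad k_2=\sqrt{\tfrac32}\int_1^\infty\frac{dz}{\sqrt{z^3-1}}.$$

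In terms of the beta function, $k_1k_2=\frac19B(\frac56,\frac12)B(\frac16,\frac12)=K$.

**Lemma 2** *Along a sequence of runs with $D/U\to0$, we have $b\to0$, $b/c\to\infty$, $U\sim\sqrt{6b}$, and*
$$r\sqrt c\ge k_2-o(1),\qquad D\ge(1-o(1))\Big(\frac{U^3}{108}+k_1\sqrt c\Big)+\sum_i\frac{W_i}{P_i}.$$
*In particular, $D\ge(1-o(1))(U^3/108+K/r)$.*

*Proof* Suppose that $b\ge h$ for a fixed $h\in(0,1)$. By (3.5), $D\ge h^2/75$, and the edges with $y\ge h$ have population at most $75D/h$. On the other edges $\varphi\le C(y-x)/\sqrt y$, so they contribute at most $C$ to $E$. Hence $U=\frac32(E+D)\le C_hD$, a contradiction. So $b\to0$, and (3.4) gives $b/c\to\infty$.

By (3.5), $x_{i+1}/x_i\to1$ uniformly. Inserting $1\ge(x_{i+1}-x_i)/V(x_{i+1})$ produces Riemann sums, so

$$\sum_{i<r}x_i^p\ge(1-o(1))\int_c^b\frac{z^p\,dz}{V(z)}\qquad(p=-2,0,1,2).$$

The cases $p=0,1$ give the bound on $r$ and $U\ge(1-o(1))\sqrt{6b}$. By (3.4) we also have $E\le(1+o(1))\sqrt{8b/3}$, whence $U\sim\sqrt{6b}$. The cases $p=\pm2$, inserted in (3.3), give the bound on $D$. □

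## 4 Asymptotic expansion between two sources

Choose $H(x)=\sum_{k=1}^5h_kx^{-2k}$ with $h_1=6$ and $\Delta H-H^2=O(x^{-14})$. This is possible because $h_k$, $k\ge2$, first appears with the nonzero factor $2k(2k+1)-12$. One finds $h_2=-15/2$. Put

$$\Phi(s)=\frac{H(s)}2+\sum_{i\ge1}H(s+i)=\frac6s-\frac3{2s^3}+O(s^{-5}),$$
$$\Theta(s)=\frac{H(s)}2+1-\frac{H(s+1)}{H(s)}=\frac2s+\frac3{2s^3}+O(s^{-4}).$$

These expansions can be differentiated.

The *gap* of length $n$ with parameters $s,t$ is the positive solution of

$$\Delta u_i=u_i^2\quad(0<i<n),\qquad u_0=H(s),\quad u_n=H(t).$$

It exists and is unique by the comparison principle. Denote its $U$, $D$ and $U-E$ by $U_n(s,t)$, $D_n(s,t)$ and $M_n(s,t)$. As in (3.1), $M_n$ is the sum of $u_0/2+1-u_1/u_0$ and the corresponding term at the other end. Also $D_n=M_n-U_n/3$.

**Proposition 1** *There is a constant $K'$ with the following property. Let $S\to\infty$, $S/n\to0$, $n=O(S^3)$ and $s,t\in[S/2,2S]$. Put $Q(L)=12K/L-K'/L^3$ and $\omega=S^5n^{-6}+Sn^{-4}$. Then*
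$$U_n=\Phi(s)+\Phi(t)-Q(n+s+t)+O(\omega),\qquad \frac{u_0}2+1-\frac{u_1}{u_0}=\Theta(s)+O(\omega).$$
*The derivatives of the remainders in $(s,t)$ up to order three are also $O(\omega)$.*

In particular $u_1<u_0$, $u_{n-1}<u_n$, and

$$U_n\sim\frac6s+\frac6t,\qquad D_n\sim\frac2{s^3}+\frac2{t^3}+\frac{4K}n. \tag{4.1}$$

A *comb* is a profile with sources $1<i_1<\dots<i_j<N$ and heights $u_{i_k}=H(s_k)$. Its *word* is $\mathbf n=(n_0,\dots,n_j)$, where

$$n_0=2i_1-1,\qquad n_k=i_{k+1}-i_k\quad(0<k<j),\qquad n_j=2(N-i_j)+1.$$

After reflection at the boundary, each end portion is half of a symmetric gap of odd length, which we call an *end gap*. Hence

$$U=\tfrac12U_{n_0}(s_1,s_1)+\sum_{k=1}^{j-1}U_{n_k}(s_k,s_{k+1})+\tfrac12U_{n_j}(s_j,s_j), \tag{4.2}$$

and the same formula holds for $D$, $M$ and the length. Conversely, gaps as in Proposition 1 with matching heights join to form a profile, because every junction is a local maximum.

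## 5 Exclusion of secondary sources

We first show that resources cannot be sparse on either side of a source.

**Lemma 3** *Let $u$ be optimal and $m_i>0$. If $p$ is an integer with $1\le p\le u_i^{-1/2}/10$ and $i+p\le N$, then*
$$m_i+\dots+m_{i+p-1}\ge pu_i/36.$$
*The same holds in the opposite direction.*

*Proof* By (3.5), $u_i/2\le u_l\le2u_i$ for $|l-i|\le p$. Put $\chi_{i+k}=(p-k)^2$ for $0\le k\le p$, and $\chi=0$ elsewhere in $\Omega$. Then $\Delta\chi\ge2u\chi$ except at $i$, where $\Delta u_i<u_i^2$. So $u-t\chi$ is a profile for small $t>0$.

Multiplying it by a constant greater than $1$ restores $U$ without changing $E$. Optimality therefore gives $\sum\chi_l\,\partial E/\partial u_l\ge0$. On the other hand, $g>0$ and $u_l\le1$ give

$$u_l\frac{\partial E}{\partial u_l}=\varphi(u_{l-1},u_l)+\varphi(u_l,u_{l+1})-2(u_l-m_l)\le2m_l-\frac{u_l}3.$$

Thus $\sum\chi_lm_l/u_l\ge\frac16\sum\chi_l\ge p^3/18$, which proves the claim. □

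Call a sequence of runs *tight* if

$$D/U\to0,\qquad U^3r=O(1),\qquad D\le U^3/108+(K+o(1))/r.$$

**Lemma 4** *Consider tight runs in optimal profiles, and fix $\eta>0$. Eventually there is no source*

(i) *on the run at distance at least $\eta b^{-1/2}$ from the top;*

(ii) *on the run except at the top, provided $br\ge\gamma$;*

(iii) *on a stretch of length $o(r)$ that leads from the bottom away from the run and ends at a local minimum or an end of the chain.*

*Proof* Lemma 2 gives $r\sqrt c\to k_2$ and $\sum W_i/P_i=o(\sqrt c)$. Let $i$ be a site as in (i) or (ii), and put $k=\min(r-i,\lfloor x_i^{-1/2}/2\rfloor)$. By (3.5), $x_{i+k}\le4x_i$, so the hypotheses imply $kx_i\ge\gamma\sqrt c$. Since $W$ is nondecreasing, $kW_i/x_i^2=o(\sqrt c)$. Hence $W_i=o(x_i^3)$.

Fix $\theta\in(0,1)$, and consider the sites $l\le i$ with $x_l\ge\max\{(1+\theta)c,\,x_i/8\}$. By (3.2),

$$Y_l^2\ge(x_{l+1}-x_l)^2\ge\tfrac23(x_l^3-c^3)-O(x_l^4)-W_i\ge\gamma_\theta x_i^3.$$

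Summing over these sites gives

$$\sum\mu_l\le C_\theta W_ix_i^{-5/2}=o(\sqrt{x_i}). \tag{5.1}$$

The Riemann sum in Lemma 2 and $r\sqrt c\to k_2$ show that at most $(C\sqrt\theta+o(1))c^{-1/2}$ sites have $x_l<(1+\theta)c$. By (3.1), their total resource is at most their total population. Apply (5.1) at the last site with $x_i\le8c$, and then let $\theta\to0$. We find that the sites with $x_l\le8c$ carry resource $o(\sqrt c)$.

On a stretch as in (iii), $u\sim c$ by (3.5). So by (3.1) it also carries resource $o(\sqrt c)$.

Now suppose that one of the sites in (i)–(iii) is a source, of height $z$. Apply Lemma 3 with $p=\lfloor z^{-1/2}/10\rfloor$, toward the bottom if $z\ge4c$ and toward the top otherwise. This gives resource at least $\gamma\sqrt z$ in a window that carries only $o(\sqrt z)$, a contradiction. □

**Lemma 5** *Suppose that $N\to\infty$, $M\to0$, and all sources of an optimal profile lie in $\{1,\dots,p\}$ with $p=o(\min(N,1/M))$. Then eventually patch $1$ is the only source.*

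*Proof* Let $a=\max u$. From (3.5) and $U<3M$ we get $a\le CM\max(M,1/N)$, so $pa=o(M)$. Put $t_i=1-u_{i+1}/u_i$. By (3.1), $t_i=m_1+\dots+m_i+o(M)$ for $i\le p$.

Let $\bar u_i=u_i$ for $i\ge p$, and continue $\bar u$ to the left by $\Delta\bar u_i=\bar u_i^2$ for $i=p,\dots,2$. The recurrence

$$(1-t_{i-1})^{-1}=1+t_i+u_i-m_i$$

and its counterpart for $\bar u$ give $\bar u_i\ge u_i$ and $\bar t_i\ge t_i$ by downward induction. They also give $\bar u_i\le2a$ and $\bar t_i\sim M$, because each step changes $\bar t_i$ by $O(a+M^2)$. In particular $\bar u$ is a profile.

Put $\sigma=\sum_{i<p}(\bar t_i-t_i)$. Since $\varphi=t^2/(1-t)$ and $t_i\ge-o(M)$,

$$\bar E-E\ge(1-o(1))M\sigma,\qquad 0\le\bar U-U\le Cpa\sigma=o(M)\sigma.$$

If $\sigma>0$, then $\bar u$ has at least the same population and uses less resource. Hence $\sigma=0$ and $u=\bar u$. □

## 6 The number of sources

**Proposition 2** *Consider optimal profiles with $M/N\to0$. Along a subsequence, one of the following holds.*

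(a) *The only source is an end patch. In this case put $j=0$.*

(b) *The profile is a comb with $j\ge1$ sources, $n_k\sim N/j$ and $s_k\sim S:=4j/M\to\infty$. Moreover $\gamma S^2\le N/j\le CS^3$, and $N/j\asymp S^3$ if $j\ge2$.*

*If $MN$ is bounded, then* (a) *holds. If $MN\to\infty$, then $D\sim\Gamma(j)\sim\min_k\Gamma(k)$.*

We pass to subsequences freely and distinguish three cases.

### 6.1 The case of bounded $MN$

If $N$ is bounded, then $M\to0$, and the large-diffusion theorem of Nagahara et al. (2021) quoted in Sect. 1 applies. So let $N\to\infty$ and $MN\to\Lambda<\infty$. By (3.1), every profile satisfies $|u_{i+1}/u_i-1|\le CM$, and hence $u\asymp M/N$.

Let $\nu$ be the probability measure with mass $m_i/M$ at $i/N$. We claim that, for optimal profiles, it converges to a unit mass at $0$ or $1$.

Suppose first that $\Lambda=0$. Then $u\sim M/N$ for every profile, and (3.1) gives

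$$\frac{E}{M^2N}=\int_0^1\big(x-\nu([0,x])\big)^2dx+o(1).$$

The integral is weakly continuous in $\nu$. By Jensen's inequality it is at most $\frac13\int(\xi^3+(1-\xi)^3)\,d\nu\le\frac13$, and it equals $\frac13$ exactly for a unit mass at $0$ or $1$. Since $U=M+E$, the claim follows.

Suppose next that $\Lambda>0$. Call a positive solution of $w''=w^2$, $w'(0)=0$ on $[0,\ell]$ an *arc*, and put $A=\int w$ and $B=\int(w'/w)^2$. We have $(w'/w)^2=\frac23w(1-w(0)^3/w^3)$. By scaling, $A\ell$, $B/A$ and $(A-B)\ell$ depend only on $w(\ell)/w(0)$, and each is strictly increasing in it. Thus $B=A\,e(A\ell)$, where $e(z)$ and $z(1-e(z))$ are strictly increasing on $(0,\infty)$.

The functions $N^2u_{\lceil Nx\rceil}$ converge uniformly to a positive Lipschitz function $v$. Put $A_*=\int_0^1v=\lim NU$ and $B_*=\lim NE$. Order the runs by decreasing length. By a diagonal argument, the $k$-th run converges to an interval $J_k$.

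By (3.4), $v'^2\le\frac23(v^3-\min_{J_k}v^3)$ on $J_k$. So the arc with the same minimum and maximum as $v|_{J_k}$ has length $\ell_k\le|J_k|$ and integral $A_k\le\int_{J_k}v$. Again by (3.4), the run contributes at most $A_ke(A_k\ell_k)$ to $B_*$. Runs shorter than $\eta N$ have $b/c\le1+C\eta$ and together contribute $O(\eta)$. Hence

$$B_*\le\sum_kA_k\,e(A_k\ell_k)\le A_*e(A_*),\qquad\text{so}\qquad\Lambda\ge A_*(1-e(A_*)).$$

Equality forces $v$ to be a single arc on $[0,1]$, up to reflection.

For the distribution $(M,0,\dots,0)$ the limit is an arc and the slopes converge, so equality holds. Optimal profiles have at least as large a value of $A_*$, so equality holds for them too. Say $v'(1)=0$. Test $m_iu_i=u_i^2-\Delta u_i$ against a smooth nonnegative function that vanishes near $0$ and is constant near $1$. This shows that $\nu$ concentrates at $0$ and proves the claim.

After a reflection, the resource in $[\eta N,N]$ is therefore $o(M)$ for each $\eta>0$. A source beyond $2\eta N$ would contradict Lemma 3, applied to the left with $p$ a small multiple of $N$. Lemma 5 now gives (a).

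### 6.2 The case $MN\to\infty$ with $M^3N$ bounded

Here $N\to\infty$ and $M\to0$. For each fixed $k\ge0$, the optimal profile satisfies

$$D\le(1+o(1))\Gamma(k). \tag{6.1}$$

For $k\ge1$, apply (4.1) to a comb with gaps $\sim N/k$ and a common parameter $s\sim4k/M$, chosen to give resource $M$. For $k=0$, use the first half of a symmetric gap of length $2N-1$ with $s\sim2/M$. Its boundary edge adds $H(s)/3\sim M^2/2$ to $D$.

Thus $D=O(1/N)$ and $U\sim3M$. By Lemma 1, only boundedly many runs have $b\ge2c$. We may assume that each of them has either $NU\to\infty$ or $NU=O(1)$, and we call it *tall* in the first case. Lemma 2 applies to tall runs. All other runs together have population $O(1/N)$.

Call a tall run *major* if its $U/M$ has a positive limit. The major runs have total population $\sim3M$.

*Case 1: every major run shares its top with another tall run.* The partner is also major, because $U\sim\sqrt{6b}$. If there are $2j$ major runs, Lemma 2 and convexity give

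$$D\ge(1-o(1))\sum_{\text{major runs}}\Big(\frac{U^3}{108}+\frac Kr\Big)\ge(1-o(1))\Gamma(j).$$

By (6.1), both inequalities are asymptotic equalities. Taking $k=0$ in (6.1) gives $M^2N\ge\gamma$. Taking $k=1$ gives $M^3N\ge\gamma$ if $j\ge2$.

It follows that the major runs are tight, with $r\sim N/(2j)$ and $U\sim3M/(2j)$. The last relation comes from strict convexity if $j\ge2$, and from the common top if $j=1$. Hence $b\sim6/S^2$, $br\ge\gamma$, and the rest of the chain has length $o(N)$. Lemma 4(ii),(iii) gives (b).

*Case 2: some major run shares its top with a run that is not tall.* This top has height $\asymp M^2$, so $M^2N=O(1)$. By Lemma 1, the adjacent run has $D\ge\gamma M^2$. If there were two tall runs, we would have

$$D\ge(4K-o(1))/N+\gamma M^2.$$

Then (6.1) would give $M^2N\ge\gamma$ for $k=0$ and $M^2N\to0$ for $k=1$, a contradiction.

So there is one tall run, and it has $b\sim3M^2/2$. The part of the chain beyond its top has population $o(M)$, and hence length $o(1/M)$ by (3.5). After a reflection this part contains patch $1$. Then $u_1\sim b$, and the left boundary edge contributes $u_1/3\sim M^2/2$ to $D$.

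By (6.1) with $k=0$ and Lemma 2, the tall run is tight, $r\sim N$, and the total deficit is $\sim\Gamma(0)$. Lemma 4(i),(iii) and Lemma 5 give (a).

In both cases (6.1) gives $D\sim\min_k\Gamma(k)$, because the minimum is attained at a bounded $k$.

### 6.3 The case $M^3N\to\infty$

The number of runs is now unbounded, and we must control every one of them.

A *cell* is a positive sequence $x_0,\dots,x_n$ that is first nonincreasing and then nondecreasing, with $x_1\le x_0$, $x_{n-1}\le x_n$, and $\Delta x\le x^2$ at interior sites. Every cell splits into at most two runs. Cutting a profile at the tops of its runs decomposes it into cells. The two end cells are completed by reflection, have weight $1/2$, and consist of at most three runs, counting the boundary edge.

For small $\varepsilon>0$ define

$$\kappa(\varepsilon)=\sup_{\text{cells}}\frac{\varepsilon U-D}{n},\qquad X=D-\varepsilon U+\kappa\cdot\text{length}.$$

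The function $\kappa$ is convex, and it is finite by (3.5). Every cell has $X\ge0$.

*Step 1: the size of $\kappa$.* Put $\kappa_0=4\varepsilon^3/K$ and $\ell=K/(2\varepsilon^{3/2})$. Call a run *poor* if $D\ge\sqrt\varepsilon\,U$, and *efficient* otherwise. A poor run has $X\ge D/2+\kappa r$. For an efficient run put $\hat U=U/(6\sqrt\varepsilon)$ and $\hat r=r/\ell$. Lemma 2 gives, uniformly as $\varepsilon\to0$,

$$\frac{X}{2\varepsilon^{3/2}}\ge(1-o(1))\Big(\hat U^3+\frac1{\hat r}\Big)-3\hat U+\frac\kappa{\kappa_0}\hat r. \tag{6.2}$$

The function $\hat U^3-3\hat U+\hat r+1/\hat r$ is nonnegative and vanishes only at $(1,1)$. So $X\ge0$ holds on every run if $\kappa$ is replaced by $(1+\eta)\kappa_0$, with $\eta>0$ fixed and $\varepsilon$ small. This gives $\kappa\le(1+o(1))\kappa_0$. A gap with $s=t=\varepsilon^{-1/2}$ and $n\sim2\ell$ gives the reverse bound.

Thus $\kappa\sim\kappa_0$. By convexity, both one-sided derivatives satisfy $\kappa'_\pm\sim12\varepsilon^2/K$. By (6.2), every run has $X\ge-o(\varepsilon^{3/2})$. Moreover, an efficient run with $X=o(\varepsilon^{3/2})$ is tight, with $r\sim\ell$ and $b\sim6\varepsilon$.

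*Step 2: cells with $X=0$.* On runs, $\varepsilon U-D$ is bounded above and tends to $-\infty$ as $U\to\infty$. Hence the cells with $\varepsilon U-D\ge\kappa n/2$ have bounded length and population. Their maximum is at least $\kappa/(2\varepsilon)$. By (3.5) they lie in a compact set, locally uniformly in $\varepsilon$.

Therefore the supremum is attained, and $\kappa'_-$ and $\kappa'_+$ are values of $U/n$ at cells with $X=0$. Such a cell contains an efficient run, so one of its ends has height $\sim6\varepsilon$. Double it by reflection at the other end. We obtain blocks $B_-$ and $B_+$ with $X=0$, length $O(\ell)$ and mean population $\kappa'_\pm$. Each block has equal end heights $\sim6\varepsilon$ and can be repeated.

*Step 3: a competitor.* Let $U$ be the optimal population. Since $U/N\to0$, we can choose $\varepsilon\to0$ with $\kappa'_-\le U/N\le\kappa'_+$. Then $N/\ell\asymp(M^3N)^{1/4}\to\infty$.

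Fix a large integer $T$. Choose nonnegative real multiplicities of $B_\pm$ that give length $N-2T\ell$ and mean population $U/N$, and round them down. There remain length $2\ell(T+O(1))$ and population $12\sqrt\varepsilon\,(T+O(1))$.

Join, in this order, an end gap, the copies of $B_-$, a gap, the copies of $B_+$, another $T-2$ gaps, and an end gap. If there are no copies of a block, keep one site at its end height. Choose the gap lengths $2\ell(1+O(1/T))$ so that the total length is $N$. Give the $T-2$ new sources a common parameter $s=\varepsilon^{-1/2}(1+O(1/T))$, chosen by continuity so that the total population is $U$.

By (4.1), each gap has $X=(O(T^{-2})+o(1))\varepsilon^{3/2}$. Since $T$ is arbitrary, the optimal profile has total $X=o(\varepsilon^{3/2})$.

*Step 4: conclusion.* Every cell of the optimal profile, and hence every run, has $X=o(\varepsilon^{3/2})$. So all efficient runs are tight, with $r\sim\ell$ and $b\sim6\varepsilon$.

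A maximal string of poor runs consists of whole cells and at most two further runs. It therefore has $D=o(\varepsilon^{3/2})$ and length $o(\ell)$. By Lemma 1 all its runs have $b<2c$, and its population is $o(\varepsilon^{3/2})$. In particular it cannot touch the top of an efficient run.

Thus the efficient runs are paired at their tops, and by Lemma 4(ii),(iii) these tops are the only sources. Finally,

$$j\sim\frac{N\varepsilon^{3/2}}K,\qquad D\sim\varepsilon U-\kappa N\sim\frac{8N\varepsilon^3}K,\qquad M\sim\frac U3\sim\frac{4N\varepsilon^2}K.$$

So $S\sim\varepsilon^{-1/2}$, and both terms of $\Gamma(j)$ are $\sim D/2$. Their product does not depend on $j$, so $\Gamma(j)\sim\min_k\Gamma(k)$. This proves Proposition 2. □

## 7 The positions of the sources: Proofs of the main results

### 7.1 Proof of Theorems 1 and 2

If Theorem 1 were false, there would be counterexamples with $M/N\to0$. It therefore suffices to prove its conclusions eventually in case (b) of Proposition 2.

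First let $j=1$. Then $S^2\le CN$, so $\omega=o(N^{-3})$. Suppose that $n_1\ge n_0+4$, and move the source one step to the right. Since $M=2\Theta(s)+O(\omega)$ is fixed, $s$ changes by $O(S^2\omega)$ and $\Phi(s)$ by $O(\omega)$. By (4.2), $U$ increases by

$$Q'(n_1-1+2s)-Q'(n_0+1+2s)+o(N^{-3})>0.$$

Hence $|n_0-n_1|\le2$, and the source is central.

Now let $j\ge2$, so that $n_k\asymp S^3$ and $\omega=O(S^{-11})$. For $\varepsilon S^2\in[0.98,1.02]$ and $s,t\in I:=[0.9S,1.1S]$, Proposition 1 gives, with three derivatives,

$$F_n(s,t):=D_n-\varepsilon U_n=f(s)+f(t)+J(n+s+t)+O(S^{-11}), \tag{7.1}$$

where $f=\Theta-(\frac13+\varepsilon)\Phi$ and $J=(\frac13+\varepsilon)Q$. We have

$$f''(s)\sim12s^{-5}(2-\varepsilon s^2)\asymp S^{-5},\qquad -J'\asymp S^{-6},\qquad J''\asymp S^{-9},\qquad J'''=O(S^{-12}).$$

The function $f$ has its minimum at a point $s_\varepsilon\sim\varepsilon^{-1/2}$.

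Consider any word $\mathbf n$ with the given $N$ and $j$ and with entries $\sim N/j$. The total $D-\varepsilon U$ is strictly convex in $(s_1,\dots,s_j)\in I^j$. Let $\mathcal F(\mathbf n,\varepsilon)$ be its minimum. The minimizer is interior and satisfies $f'(s_k)=O(S^{-6})$, so

$$|s_k-s_\varepsilon|=O(1/S). \tag{7.2}$$

Its population is continuous in $\varepsilon$ and is $\sim12j\sqrt\varepsilon$.

Let $\mathbf n$ be the word of the optimal profile $u$, and let $\mathbf n'$ be any word as above. Choose $\varepsilon$ so that the minimizer for $\mathbf n'$ has population $U(u)\sim12j/S$. Optimality gives

$$\mathcal F(\mathbf n,\varepsilon)\le D(u)-\varepsilon U(u)\le\mathcal F(\mathbf n',\varepsilon). \tag{7.3}$$

Taking $\mathbf n'=\mathbf n$ shows that the sources determine the maximizer. Also, no change of the word can strictly lower $\mathcal F$ for all $\varepsilon$ in our range. We use this three times.

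*Step 1: the lengths.* Keep the minimizing heights fixed. By (7.1) and (7.2), adding one patch to a gap of length $n$ changes $D-\varepsilon U$ by

$$J'(n+\tfrac12+2s_\varepsilon)+o(S^{-9})\ \text{ (interior gap)},\qquad J'(n+1+2s_\varepsilon)+o(S^{-9})\ \text{ (end gap)}.$$

Moving a patch between two gaps cannot be profitable, and $J''\asymp S^{-9}$. So an interior gap differs from any other gap by at most $1$, and the two end gaps differ by at most $2$.

If the end gaps differ, all interior gaps equal the even number between them, which is $N/j$. This is the first case in the definition of $\mathcal S_{N,j}$.

Otherwise both end gaps equal an odd number $n$. The interior gaps equal $n$, except for $q=|N-jn|\le j-1$ gaps of length $n'$. If $q=0$ we are done, so let $q\ge1$.

*Step 2: the exceptional gaps are consecutive.* By symmetry and strict convexity, $F_n$ and $F_{n'}$ have their minima at points $(\sigma,\sigma)$ and $(\sigma',\sigma')$. By (7.1), $|\partial_sF_{n'}(\sigma,\sigma)|\asymp S^{-9}$. Hence $d:=|\sigma-\sigma'|\asymp S^{-4}$.

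Put $\tau=f''(s_\varepsilon)$. Within bounded distance of $s_\varepsilon$, both Hessians equal $\tau(\mathrm{Id}+o(1))$. Let $\sigma_k\in\{\sigma,\sigma'\}$ correspond to the $k$-th gap. Up to a constant that does not depend on the order of the gaps, the total $D-\varepsilon U$ is

$$(1+o(1))\,\frac\tau2\sum_{k=1}^j\big\{(s_k-\sigma_{k-1})^2+(s_k-\sigma_k)^2\big\}.$$

Its minimum is $(1+o(1))\tau d^2/4$ times the number of sources between unequal gaps. This number is even, and it equals $2$ exactly when the exceptional gaps form one block. By (7.3) they do. For the minimizing heights, the two sources at the ends of the block then satisfy $|s_k-\sigma|\sim d/2$.

*Step 3: the block is central.* For $|x|,|y|\le1$ put

$$F(x,y)=\{F_n(\sigma+x,\sigma+y)-F_n(\sigma,\sigma)\}/\tau.$$

By (7.1), $F_{xx},F_{yy}\sim1$ and $\beta:=F_{xy}(0,0)\asymp S^{-4}$ is positive. All third derivatives are $o(1)$, and the mixed ones are $o(\beta)$.

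The least cost of an end gap followed by $k$ regular gaps, with last parameter $\sigma+x$, is given by

$$V_0(x)=\tfrac12F(x,x),\qquad V_{k+1}(x)=\min_{|y|\le1}\{F(x,y)+V_k(y)\}.$$

Let $y_k(x)$ be the minimizer. Then $y_k(0)=0$ and

$$y_k'=-\frac{F_{xy}}{F_{yy}+V_k''},\qquad V_{k+1}''=F_{xx}+F_{xy}\,y_k'.$$

Induction gives $\frac12\le V_k''\le2$, $|V_k'''|\le1$ and $y_k''=O(\beta)$. Consequently, uniformly in $k$,

$$y_k(x)=-\theta_kx\,(1+O(|x|)),\qquad\theta_k\asymp\beta.$$

Put $d_k=V_k-V_{k+1}$. We have $d_0'(x)=F_x(x,x)-F_x(x,y_0(x))\sim\beta x$, so $d_0(x)\sim\beta x^2/2$. Testing each minimum with the minimizer of the other gives

$$d_k(y_k(x))\le d_{k+1}(x)\le d_k(y_{k+1}(x)).$$

Iterate these inequalities for small $x$. The successive arguments decrease geometrically, so the product of the factors $1+O(|x|)$ stays between positive constants. Since $\theta_k\asymp\theta_0$, we obtain, uniformly in $k$,

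$$d_k(x)\asymp\beta\,\theta_0^2\cdots\theta_{k-1}^2\,x^2. \tag{7.4}$$

Suppose that the block has $k$ regular interior gaps on its left and $k'\ge k+2$ on its right. Let $\sigma+x$ and $\sigma+x'$ be the minimizing parameters at its ends, so that $|x|\sim|x'|\sim d/2$. Move the block one place to the right, keep its heights, and minimize on both sides. The cost changes by

$$\tau\{d_{k'-1}(x')-d_k(x)\}.$$

By (7.4), $d_{k'-1}(x')\le C\beta^2d_k(x)$, so this change is negative. This contradicts (7.3). Hence $|k-k'|\le1$, and Theorem 1 is proved.

Theorem 2 follows by applying Proposition 2 to every subsequence, because $3m-U=3\delta D$ in the original variables. By Proposition 1, each source has scaled resource $2\Theta(s_k)+O(\omega)\sim M/j$. □

### 7.2 Proof of Theorem 3

Let $n\to\infty$ through odd integers, put $S=(n/K)^{1/3}$, and use the notation of (7.1). For $n/2\le k\le2n$ let $\lambda_k=\min_{I^2}F_k$. As in Step 1,

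$$\lambda_{k+1}-\lambda_k=J'(k+\tfrac12+2s_\varepsilon)+o(S^{-9}),$$

so these differences increase strictly with $k$. Moreover

$$\frac{\lambda_n}n-J'(n+2s_\varepsilon)=\frac8n\Big(\frac Kn-\varepsilon^{3/2}\Big)+o(n^{-2}).$$

The left side is continuous in $\varepsilon$, so it vanishes at some $\varepsilon_n\sim S^{-2}$. For $\varepsilon$ in a sufficiently small neighborhood of $\varepsilon_n$, we have $\lambda_n-\lambda_{n-1}<\lambda_n/n<\lambda_{n+1}-\lambda_n$. Therefore

$$\lambda_k>k\lambda_n/n\qquad(k\ne n). \tag{7.5}$$

Let $(\sigma,\sigma)$ minimize $F_n$. The stationarity equation determines $\varepsilon$ from $\sigma$, and $M_n(\sigma,\sigma)$ decreases strictly in $\sigma$. So $n/M_n(\sigma,\sigma)$ covers an open interval $I_n$ as $\varepsilon$ ranges over this neighborhood.

Let $N=jn$ and $M=jM_n(\sigma,\sigma)$, with $j\ge1$ arbitrary. Then $M^3N\sim64Kj^4$. By Proposition 2, for large $n$ every optimal profile is a comb with gaps $\sim n$ and parameters $\sim S$, uniformly in $j$. By (4.2) and (7.5),

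$$M-(\tfrac13+\varepsilon)U=D-\varepsilon U\ge N\lambda_n/n.$$

Equality holds exactly when all gaps equal $n$ and all parameters equal $\sigma$. That comb has resource $M$, so it is the unique optimal profile. □

### 7.3 Proof of Corollary 1

We have $U/M=3-3D/M$ and $D>0$. Also $\Gamma(0)/M\ge\sqrt{2K/N}$, and for $k\ge1$

$$\min_{M>0}\frac{\Gamma(k)}M=\frac3{16}\Big(\frac{32Kk}N\Big)^{2/3}.$$

For $k=1$ the minimum is attained at $M^3=32K/N$, where Proposition 2 applies.

It remains to check that Proposition 2 applies, with $MN\to\infty$, to every sequence of optimal profiles with $D/M\to0$. By (3.5), $U\le hN+75D/h$ for every $h\in(0,1)$, so $M/N\to0$. If $MN$ were bounded, then $u\asymp M/N$, and (3.4) would give $D\ge\gamma U$. □

## 8 Discussions

The results express a balance of three losses in the scaled deficit $D$. A barren stretch of length $n$ costs about $4K/n$, which favors many sources only if they do not shorten the stretches, and so limits their number. An interior source of strength $\mu$ costs about $\mu^3/16$, which favors splitting. A source at an end patch costs about $\mu^2/2$. The last two losses come from the discreteness of the habitat. Because the end is the more expensive location, the resources move to the center long before they fragment.

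Several questions remain. The constant $C_0$ is obtained by contradiction and is not computed, and the range $\delta<C_0m/N$ is not treated. The number $j$ is determined only asymptotically when it is large or when the parameters are near a transition. We do not prove that each transition occurs at a single value of $\delta$, and we do not classify local maximizers.

The sets $\mathcal S_{N,j}$ now appear both at spacing $3$ and at all large spacings. We therefore expect them to describe long chains at the remaining bounded spacings as well.

## A Appendix: Proof of Proposition 1

Put $L=n+s+t$, and label the sites by $x=s,s+1,\dots,L-t$.

### A.1 An approximate solution

Let $v$ solve $v''=v^2$ with $v(\frac12)=4k_2^2$ and $v'(\frac12)=0$. It blows up at $0$ and $1$, and it satisfies

$$v'^2=\tfrac23v^3-G,\qquad G=\tfrac23v(\tfrac12)^3,\qquad\int_0^1Gv^{-2}=4k_1k_2=4K.$$

Thus $v/6$ is a Weierstrass function with $g_2=0$, and $\xi^2v(\xi)$ is a power series in $\xi^6$ with constant term $6$. From $v=3(v'/v)'-3Gv^{-2}$ we get

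$$\int_\xi^{1-\xi}v=\frac{12}\xi-12K+o(1)\qquad(\xi\to0). \tag{A.1}$$

Let $Z=-6/\xi+O(\xi^5)$ be a primitive of $v$, and put

$$v_1=-\frac{v^2}{24}-\frac{v'Z}{12}+\alpha(2v+\xi v').$$

Direct differentiation gives $v_1''-2vv_1=-v''''/12$. The last bracket has nonzero derivative at $\frac12$, so we can choose $\alpha$ with $v_1'(\frac12)=0$. Then $v_1$ is symmetric about $\frac12$. The functions

$$R_0=v-6\xi^{-2}=O(\xi^4),\qquad R_1=v_1+\tfrac{15}2\xi^{-4}=O(\xi^2)$$

are analytic at $0$. With $H_*(x)=\sum_{k=3}^5h_kx^{-2k}$, define

$$\tilde u(x)=L^{-2}v(x/L)+L^{-4}v_1(x/L)+H_*(x)+H_*(L-x).$$

By symmetry it suffices to estimate $\tilde u$ for $x\le L/2$. There $\tilde u=H+R\asymp x^{-2}$, where

$$R(x)=L^{-2}R_0(x/L)+L^{-4}R_1(x/L)+H_*(L-x).$$

We have $R=O(x^4L^{-6})$ and $R'=O(x^3L^{-6})$ for $x\ge1$.

Expand $\Delta R-2HR-R^2$ by Taylor's formula. The terms of order $L^{-4}$ and $L^{-6}$ cancel by the equations for $v$ and $v_1$. The remaining terms are $O(x^{-2}L^{-6})$. Hence

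$$\Delta\tilde u-\tilde u^2=O(x^{-14}+x^{-2}L^{-6})=O(S^{-10}+L^{-4})\,\tilde u^2.$$

The relative error in the boundary values is $O(S^6L^{-6})$. Since $n=O(S^3)$, both relative errors are $O(S\omega)$. So $(1\pm CS\omega)\tilde u$ are a supersolution and a subsolution, and

$$|u-\tilde u|\le CS\omega\,\tilde u. \tag{A.2}$$

On the first $\lfloor S\rfloor$ sites, $u-\tilde u=O(\omega S^{-1})$ and $\Delta(u-\tilde u)=O(\omega S^{-3})$. Its first differences there are therefore $O(\omega S^{-2})$. With the bound on $R'$, this gives

$$u_0-u_1=H(s)-H(s+1)+O(\omega S^{-2}),$$

which is the second expansion in Proposition 1.

### A.2 The total population

By (A.2), replacing $u$ by $\tilde u$ changes $U_n$ by $O(\omega)$. Write $\tilde u(x)=H(x)+H(L-x)+z(x)$. Then $z(x)=L^{-2}z_0(x/L)+L^{-4}z_1(x/L)$, with fixed functions $z_0,z_1$ analytic on $[0,1]$. The Euler–Maclaurin formula gives

$$U_n=\Phi(s)+\Phi(t)+\Psi(s,t)+O(\omega),$$

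where

$$\Psi(s,t)=-\Phi(L-s)-\Phi(L-t)+\int_s^{L-t}z+\frac{z'(L-t)-z'(s)}{12}.$$

Keep $L$ fixed and let the arguments of $\Psi$ range over $[0,2S]$. Since $\Phi'(x)=-H(x)+O(x^{-4})$,

$$\partial_s\Psi=-R(s)+O(L^{-4})=O(\omega/S),$$

and likewise for $\partial_t\Psi$. Hence $\Psi(s,t)=\Psi(0,0)+O(\omega)$.

By (A.1), $\int_0^1z_0=12-12K$. Therefore $\Psi(0,0)=-12K/L+K'/L^3+O(L^{-5})$ for an absolute constant $K'$. This is the first expansion.

### A.3 Derivatives

The gap depends smoothly on $(s,t)$, and $(-\Delta+2u)u=u^2$. We claim that every derivative $y$ of $u$ of order $k$ in $(s,t)$ satisfies $|y|\le C_kS^{-k}u$. Indeed, its boundary values obey this bound, and by induction $|(-\Delta+2u)y|\le C_kS^{-k}u^2$. The claim follows from the maximum principle.

Thus all derivatives of order $11$ of both remainders are $O(S^{-11})=O(\omega)$. The remainders themselves are $O(\omega)$. Interpolation on unit squares in $(s,t)$ gives the same bound for all intermediate derivatives. □

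## References

Bai X, He X, Li F (2016) An optimization problem and its application in population dynamics. Proc Am Math Soc 144:2161–2170

Heo J, Lee Y (2025) Optimizing resource distribution in a one-dimensional logistic diffusion model. arXiv:2511.15428

Liang X, Zhang L (2021) The optimal distribution of resources and rate of migration maximizing the population size in logistic model with identical migration. Discrete Contin Dyn Syst Ser B 26:2055–2065

Lou Y (2006) On the effects of migration and spatial heterogeneity on single and multiple species. J Differ Equ 223:400–426

Mazari I, Nadin G, Privat Y (2020) Optimal location of resources maximizing the total population size in logistic models. J Math Pures Appl 134:1–35

Mazari I, Nadin G, Privat Y (2022) Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. Commun Partial Differ Equ 47:797–828

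Mazari I, Ruiz-Balet D (2021) A fragmentation phenomenon for a non-energetic optimal control problem: optimisation of the total population size in logistic diffusive models. SIAM J Appl Math 81:153–172

Nadin G (2021) Optimization of the $L^1$ norm of the solution of a Fisher-KPP equation in the small diffusivity regime. arXiv:2112.02876

Nagahara K, Lou Y, Yanagida E (2021) Maximizing the total population with logistic growth in a patchy environment. J Math Biol 82:2

Nagahara K, Yanagida E (2018) Maximization of the total population in a reaction-diffusion model with logistic growth. Calc Var Partial Differ Equ 57:80
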